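\documentclass[envcountsame,11pt]{llncs}
\usepackage[a4paper,margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,booktabs,lmodern}
\usepackage[breaklinks=true,hidelinks]{hyperref}

\spnewtheorem{observation}[theorem]{Observation}{\bfseries}{\itshape}
\newcommand{\bp}{\mathrm{bp}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}\ }
\title{The instability of popular matchings in uniformly random marriage instances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Every stable matching is popular, but a popular matching may have blocking edges. Schlotter and Cseh showed that optimizing over popular matchings is NP-hard as soon as one blocking edge is tolerated. We ask how many blocking edges have to be tolerated in a typical instance before any new popular matching appears.

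We answer this for $n$ men and $n$ women with independent, uniformly random, complete preference lists. For $0\le x\le 1$, the probability that some popular matching has between $1$ and $xn/\ln n$ blocking edges tends to $2x-x^2$. More generally, on the scale $n/\ln n$ the positive numbers of blocking edges attained by popular matchings converge to the union of two independent renewal processes with uniform steps. On the scale $n^2$ they fill the interval from $0$ to $\bigl(\frac{1-\ln 2}{2\ln 2}\bigr)^2\approx 0.049$. The expected number of unstable popular matchings is asymptotic to $\frac{2}{\ee}\,n\ln\ln n$. In this model the problem of Schlotter and Cseh can be solved in expected polynomial time, even if utilities, costs and budget are chosen after the preferences.
\end{abstract}

\section{Introduction}

A marriage instance consists of men and women who rank each other. An edge \emph{blocks} a matching if its endpoints like each other better than their partners, and a matching without blocking edges is \emph{stable}~\cite{GS62}. A matching is \emph{popular} if no other matching beats it in a majority vote of the agents. Stable matchings are popular~\cite{Gar75}, so popularity offers a planner more matchings to choose from, at the price of some instability.

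Schlotter and Cseh~\cite{SC22} put a budget on this price. They look for a popular matching of high utility that has at most $k$ blocking edges or, more generally, blocking edges of total cost at most $k$. With unit costs, the case $k=0$ is the tractable problem of finding a maximum-utility stable matching, and they prove that the case $k=1$ is NP-hard. Their reductions use instances built so that many matchings have a single blocking edge, and the difficulty is to find a popular one among them.

This raises a question that comes before optimization. What does a budget of $k$ blocking edges buy in an instance that nobody has designed? How large must $k$ be before some unstable popular matching becomes available, and how large before all of them do? Without popularity the first question is trivial, since deleting an edge from the instance and taking a stable matching of the rest creates at most one blocking edge.

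With popularity there is a wide gap. In the uniformly random complete instance with $n$ agents per side, a budget $k=o(n/\ln n)$ buys nothing with high probability. The first unstable popular matching appears at a random budget of order $n/\ln n$, whose limit law we determine. The last one appears when about $4.9\%$ of all edges are allowed to block.

\subsection{Related work}

\para{Unstable popular matchings.}
Huang and Kavitha~\cite{HK13} characterized popular matchings by forbidden alternating paths and cycles. Building on the two-level algorithm of Kavitha~\cite{Kav14}, Cseh and Kavitha~\cite{CK18} represented the so-called dominant matchings as stable matchings of a larger instance. We start from their representation. One can decide in polynomial time whether an unstable popular matching exists~\cite{CK18,CFKP22}. The worst-case complexity of bounding the number of blocking edges is the subject of~\cite{SC22}. Cs\'aji and Glitzner~\cite{CG} report experiments on the number of blocking edges of weakly popular matchings in instances with ties.

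\para{Stable matchings in random instances.}
Knuth~\cite{Knu76} wrote the probability that a given matching is stable as an integral. Pittel deduced that the expected number of stable matchings is asymptotic to $\ee^{-1}n\ln n$~\cite{Pit89}, and described the ranks in these matchings~\cite{Pit92}. Ashlagi, Kanoria and Leshno~\cite{AKL17} found that the picture changes sharply when the two sides differ in size, even by one. Pittel~\cite{Pit17} counted the stable matchings of such unbalanced markets. We use both of these results, because a popular matching of a balanced market turns out to consist of stable matchings of two unbalanced ones.

\para{Popular matchings in random instances.}
Mahdian~\cite{Mah06} and Ruangwises and Itoh~\cite{RI19} found thresholds for the existence of a popular matching when only one side has preferences. With two-sided strict preferences existence is guaranteed. We know of no earlier asymptotic result on the number or the instability of popular matchings in a random marriage instance.

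\subsection{Our results and structure of the paper}

All probabilistic results on popular matchings concern the uniformly random complete instance with $n$ agents on each side; Table~\ref{tab} collects them. Equal sides are the only case of interest for complete lists, since otherwise all popular matchings are stable (Observation~\ref{obs:unbalanced}). Statements marked with~($\star$) are proved in full in Appendix~\ref{sec:app}.

\para{Sections~\ref{sec:prelim} and~\ref{sec:estimates}.}
We split each popular matching into two parts, each stable in an unbalanced market. An exact product formula (Lemma~\ref{lem:product}) lets us treat the two markets as independent. We use it to estimate the number of blocking edges from the sizes of the parts.

\para{Section~\ref{sec:least}.}
Our main result, Theorem~\ref{thm:least}, identifies the limit of the set of instabilities of popular matchings on the scale $n/\ln n$. In particular, the least instability of an unstable popular matching, divided by $n/\ln n$, converges in distribution to the minimum of two independent uniform variables on $[0,1]$. The proof needs a fact about stable matchings: if the sides differ in size by a constant, replacing one agent of the short side almost never changes who stays unmatched (Lemma~\ref{lem:coalesce}).

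\para{Section~\ref{sec:most}.}
Theorem~\ref{thm:most} shows that on the scale $n^2$ the instabilities become dense in an interval, and determines its right endpoint.

\para{Section~\ref{sec:count}.}
Theorem~\ref{thm:count} gives the expected number of unstable popular matchings, both in total and within a budget of $n^{1+\gamma}$ blocking edges for fixed $0<\gamma<1$. Theorem~\ref{thm:algo} solves the optimization problem of~\cite{SC22} in expected time $O(n^3\log n)$, although it remains NP-hard for complete lists.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model and notation}\label{sec:model}

\para{Instances and matchings.}
An instance is a complete bipartite graph $G$ on a set $A$ of men and a set $B$ of women, in which every vertex ranks its neighbors strictly. Any partner is better than none. We write $\bp(M)$ for the set of edges that block a matching $M$, and call $|\bp(M)|$ the \emph{instability} of $M$. The matching $M$ is \emph{popular} if there is no matching $M'$ such that more vertices prefer $M'$ to $M$ than prefer $M$ to $M'$. Induced subinstances are written $G[\cdot]$, and $C+a$ stands for $C\cup\{a\}$.

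\para{Random preferences.}
Man $a$ gives woman $b$ a \emph{score} $X_{ab}$, and she gives him a score $Y_{ab}$. Lower scores are better. All scores are independent and uniform on $[0,1]$, so the preference lists are independent and uniform. For a matching $N$ we put $X(N)=\sum_{e\in N}X_e$ and $Y(N)=\sum_{e\in N}Y_e$.

The \emph{$(m,n)$-market} is the random instance with $m$ men and $n$ women, and $S_m$ is its expected number of stable matchings. We denote the $(n,n)$-market by $G_n$. The \emph{mirror image} of a statement is obtained by exchanging men with women and $X$ with $Y$. An event holds \emph{w.h.p.}\ if its probability tends to $1$ as $n\to\infty$. Our object of study is the random set
\[
\Sigma_n=\{\,|\bp(M)| : M \text{ is a popular matching of $G_n$ that is not stable}\,\}.
\]

\para{Known facts.}
All stable matchings of an instance cover the same vertices, and the outcome of deferred acceptance does not depend on the order of the proposals; see~\cite{GI89}. We also use three asymptotic results.
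\begin{itemize}
\item[(F1)] $S_n\sim \ee^{-1}n\ln n$ \cite{Pit89}.
\item[(F2)] If $n>m\to\infty$ and $s=\ln\frac{n}{n-m}$, then $S_m\sim\frac{m}{(n-m)s}\exp\bigl(-1+\frac{s}{\ee^s-1}\bigr)$ \cite[Theorem~1.3]{Pit17}.
\item[(F3)] Fix $r\ge1$ and $\varepsilon>0$. W.h.p., in every stable matching of the $(n-r,n)$-market, the matched women give their partners an average rank of at least $(1-\varepsilon)n/\ln n$ \cite{AKL17}; see also \cite[Theorem~1.1]{Pit17}.
\end{itemize}

\subsection{Splits, cuts and initial results}

\begin{observation}\label{obs:unbalanced}
In a complete instance with $|A|\neq|B|$, every popular matching is stable.
\end{observation}

\begin{proof}
Let $|A|<|B|$. A popular matching $M$ is maximal, so it covers $A$ and misses some woman $w$. Suppose that $(a,b)$ blocks $M$. If $b$ is unmatched, moving $a$ to $b$ wins by two votes to one. Otherwise match $a$ with $b$ and $M(b)$ with $w$. Then $a$, $b$ and $w$ gain, and only $M(a)$ and $M(b)$ can lose. \qed
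\end{proof}

From now on $|A|=|B|=n$. Partition a perfect matching as $M=M_0\cup M_1$, and let $A_\ell$ and $B_\ell$ be the sets of men and women covered by $M_\ell$. We call $(M_0,M_1)$ a \emph{split} of $M$ if
\[
M_1 \text{ is stable in } G[A_1\cup B]\qquad\text{and}\qquad M_0\text{ is stable in }G[A\cup B_0].
\]
Its \emph{order} is $|M_1|$, and a split of order $j$ is a \emph{$j$-split}. The definition does not involve the edges in $A_0\times B_1$, and only these can block $M$. In particular, splits of order $0$ or $n$ are stable matchings. The mirror image of a $j$-split is an $(n-j)$-split.

The following reformulation is sometimes more convenient. Give \emph{level} $\ell$ to the edges of $M_\ell$, so that every vertex holds an \emph{offer} consisting of a partner and a level. Men prefer every offer of level $0$ to every offer of level $1$, and women do the opposite. Offers of equal level are compared by the preference lists. A triple $(a,b,\ell)$ is \emph{blocking} if $a$ prefers $(b,\ell)$ to his offer and $b$ prefers $(a,\ell)$ to hers. Then $(M_0,M_1)$ is a split if and only if it has no blocking triple. Indeed, both conditions say that no edge of $A_0\times B_0$ or $A_1\times B_1$ blocks $M$, and that both endpoints of each edge of $A_1\times B_0$ prefer their partners to each other.

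The next lemma is the case of complete lists in a theorem of Cseh and Kavitha.

\begin{lemma}[\cite{CK18}]\label{lem:split}
A matching is popular if and only if it has a split. The splits are in bijection with the stable matchings of a bipartite preference system $G^*$ on $4n$ vertices.
\end{lemma}

\begin{proof}
To obtain $G^*$, replace each man $a$ by two men $a^0,a^1$ and add a dummy woman $d(a)$, who lists $a^0$ and then $a^1$. Both copies inherit the list of $a$; the copy $a^0$ puts $d(a)$ last and $a^1$ puts her first. Each $b\in B$ lists all men $a^1$ and then all men $a^0$, both groups in her original order. By \cite[Section~3]{CK18}, the stable matchings of $G^*$ project onto exactly those popular matchings of $G$ that beat every larger matching. Here all popular matchings are maximal and hence perfect, so the last condition is void.

Thus a stable matching of $G^*$ encodes a perfect matching with levels: $a^\ell$ is matched to $M(a)$, and the other copy to $d(a)$. In any such encoding no edge at a dummy blocks, and $(a^\ell,b)$ blocks exactly when $(a,b,\ell)$ is a blocking triple. \qed
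\end{proof}

For $C\subseteq A$, let $\psi(C)$ be the set of women covered by the stable matchings of $G[C\cup B]$. For $D\subseteq B$, let $\phi(D)$ be the set of men \emph{not} covered by the stable matchings of $G-D$. Both maps preserve cardinality. They also preserve inclusion, as one sees by running deferred acceptance with the short side proposing and the additional proposers entering last.

A \emph{$j$-cut} is a pair $(C,D)$ of $j$-sets with $\psi(C)=D$ and $\phi(D)=C$. The $j$-cuts are exactly the pairs $(A_1,B_1)$ that arise from $j$-splits. The splits belonging to a cut $(C,D)$ are obtained by combining any stable matching of $G[C\cup B]$ with any stable matching of $G-D$.

Call a nonnegative statistic of a market \emph{internal} if it is invariant under renaming the vertices within each side and does not depend on the scores given by the vertices that stable matchings leave unmatched. The number of stable matchings is an example.

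\begin{lemma}\label{lem:product}
Let $F$ be an internal statistic of the $(j,n)$-market, and let $H$ be one of the mirror image of the $(n-j,n)$-market. Then, for $G=G_n$,
\[
\Ex\sum_{j\text{-cuts }(C,D)}F(G[C\cup B])\,H(G-D)=\Ex F\cdot\Ex H .
\]
In particular, the expected number of $j$-cuts is $1$, and that of $j$-splits is $S_jS_{n-j}$.
\end{lemma}

\begin{proof}
Fix $j$-sets $C$ and $D$. The variable $F(G[C\cup B])\,\mathbf 1\{\psi(C)=D\}$ depends only on the scores given by the vertices in $C\cup D$. The variable $H(G-D)\,\mathbf 1\{\phi(D)=C\}$ depends only on the scores given by the other vertices. So they are independent. By symmetry their expectations are $\Ex F/\binom nj$ and $\Ex H/\binom nj$. Now sum over the $\binom nj^2$ pairs $(C,D)$. \qed
\end{proof}

We often take $F$ to be an indicator and $H=1$, or vice versa. This shows that an internal property that holds w.h.p.\ in the $(j,n)$-market also holds w.h.p.\ in $G[C\cup B]$ for all $j$-cuts $(C,D)$, and similarly for $G-D$.

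\section{The blocking edges of a split}\label{sec:estimates}

We show that the instability of a split is essentially determined by its order, unless the order is very close to $0$ or $n$. For $0<\theta<1$ let
\[
g(\theta)=\frac{\theta}{\ln\frac1{1-\theta}}-(1-\theta),
\]
put $g(0)=g(1)=0$, and define $\beta(j)=n^2g(j/n)\,g(1-j/n)$.

The distribution on $[0,1]$ with density proportional to $\ee^{-tz}$ has mean $\mu(t)=\frac1t-\frac1{\ee^t-1}$. The function $\mu$ decreases from $1/2$ to $0$, while $t\mu(t)$ increases from $0$ to $1$. We have $ng(m/n)=m\,\mu(\ln\frac n{n-m})$. Comparing with the values at $t=\ln2$ gives
\begin{equation}\label{eq:beta}
\frac{jn}{15\ln(n/j)}\le\beta(j)=\beta(n-j)\le\frac{jn}{2\ln(n/j)}\qquad(1\le j\le n/2).
\end{equation}

The next two lemmas use the integral method of Knuth and Pittel. Concentration results of the same kind, for ranks, appear in~\cite{AKL17,Pit17}. We need bounds on expected counts that can be summed over $m$.

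\begin{lemma}[$\star$]\label{lem:moment}
Let $1\le m<n$ and $r=n-m$. Let $T$ be the $(m+1)$-st smallest of $n$ independent exponential variables of mean $1$. Given $T$, let $\xi_1,\dots,\xi_m$ be independent with density proportional to $\ee^{-Tz}$ on $[0,1]$. For every symmetric measurable $F\colon[0,1]^m\to[0,\infty)$, the $(m,n)$-market satisfies
\[
\Ex\sum_{N\text{ stable}}F\bigl((Y_e)_{e\in N}\bigr)\le \ee^2\,\frac mr\;\Ex\,\frac{F(\xi_1,\dots,\xi_m)}{T}.
\]
Moreover $\Ex[1/T]\le n/m$, and hence $S_m\le \ee^2n/r$.
\end{lemma}

\begin{lemma}[$\star$]\label{lem:conc}
Fix $\delta,\varepsilon\in(0,1)$. Call a stable matching $N$ of the $(m,n)$-market \emph{deviant} if $|Y(N)-ng(m/n)|>\delta\, ng(m/n)$.
\begin{itemize}
\item[\textup{(a)}] There are $K_0,\alpha>0$, depending only on $\delta$, such that the expected number of deviant stable matchings is at most $\ee^{-\alpha\min(m,n-m)}$ whenever $\min(m,n-m)\ge K_0$.
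\item[\textup{(b)}] If $n-m\ge1$ is fixed, then w.h.p.\ no stable matching is deviant and none contains an edge $e$ with $X_e\ge\varepsilon$. In this case $ng(m/n)\sim n/\ln n$.
\end{itemize}
\end{lemma}

Lemmas~\ref{lem:product} and~\ref{lem:moment}, together with (F1), give
\begin{equation}\label{eq:total}
\Ex[\text{number of splits of }G_n]\le 2S_n+\sum_{j=1}^{n-1}\frac{\ee^4n^2}{j(n-j)}=O(n\ln n).
\end{equation}
Call a $j$-split of $M$ \emph{$\delta$-typical} if $Y(M_1)$, $X(M_0)$ and $|\bp(M)|$ are within a factor $1\pm\delta$ of $ng(j/n)$, $ng(1-j/n)$ and $\beta(j)$, respectively.

\begin{lemma}\label{lem:typical}
Fix $\delta,\eta\in(0,1)$. The following hold in $G_n$.
\begin{itemize}
\item[\textup{(a)}] The expected number of splits with $\bigl||\bp(M)|-\Lambda\bigr|>\delta\Lambda+\ln^2n$, where $\Lambda=X(M_0)Y(M_1)$, is $o(1)$.
\item[\textup{(b)}] For every sufficiently large constant $K$, with probability at least $1-\eta-o(1)$ all splits with order in $[K,n-K]$ are $\delta$-typical.
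\item[\textup{(c)}] The expected number of splits with order in $[\ln^2n,\,n-\ln^2n]$ that are not $\delta$-typical is $o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $(M_0,M_1)$ and condition on the scores of all edges outside $A_0\times B_1$. This decides whether $(M_0,M_1)$ is a split. The edges $(a,b)\in A_0\times B_1$ now block independently, with probabilities $X_{aM(a)}Y_{M(b)b}$ that sum to $\Lambda$. By Bernstein's inequality, the deviation in (a) has probability at most $2\exp(-\frac\delta3\ln^2n)$. So (a) follows from~\eqref{eq:total}.

Let $\bar S_m$ be the expected number of deviant stable matchings for the parameter $\delta/5$. Since $\beta(j)\ge n/(15\ln n)$ for $0<j<n$, a split of such an order is $\delta$-typical for large $n$ if neither of its parts is deviant and it is not an exception to (a) for $\delta/5$. By Lemma~\ref{lem:product}, some $j$-split has a deviant part with probability at most $\bar S_j+\bar S_{n-j}$. Summing over $K\le j\le n-K$ gives at most $4\sum_{i\ge K}\ee^{-\alpha i}$, which proves (b). The expected number of $j$-splits with a deviant part is at most $\bar S_jS_{n-j}+S_j\bar S_{n-j}$. In the range of (c) this is $O(n\ee^{-\alpha\ln^2n})$, which proves (c). \qed
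\end{proof}

\section{The least unstable popular matchings}\label{sec:least}

We begin with the main theorem. Let $U_1,U_2,\dots$ and $V_1,V_2,\dots$ be independent and uniform on $[0,1]$, and let
\[
\mathcal R=\{U_1+\dots+U_j:j\ge1\}\cup\{V_1+\dots+V_j:j\ge1\}.
\]

\begin{theorem}\label{thm:least}
For every finite union $J$ of bounded intervals,
\[
\Pb\Bigl(\tfrac{\ln n}{n}\Sigma_n\cap J\ne\emptyset\Bigr)\longrightarrow\Pb(\mathcal R\cap J\neq\emptyset).
\]
In particular, suppose that $k\ln n/n\to x\in[0,\infty]$. Then the probability that $G_n$ has an unstable popular matching with at most $k$ blocking edges tends to $2x-x^2$ if $x\le1$, and to $1$ if $x\ge 1$.
\end{theorem}

By Lemma~\ref{lem:typical}(b), only splits whose order is within a constant of $0$ or $n$ matter here. There is one cut of each order in expectation, but this does not show that such cuts usually exist. For that we compute a second moment.

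For $0\le m\le n-2$, let $\rho_m$ be the probability in $G_n$ that $\psi(C+p)\ne\psi(C+q)$, where $C$ is a fixed set of $m$ men and $p,q$ are two further men. For a $j$-cut $(C,D)$, let $\ext(C,D)$ be the number of $(j+1)$-cuts of the form $(C+a,D+b)$.

\begin{lemma}\label{lem:ext}
For $0\le j\le n-2$,
\[
\Ex\sum_{j\text{-cuts }(C,D)}\bigl(\ext(C,D)-1\bigr)^2=\rho_j\,\rho_{n-j-2}.
\]
\end{lemma}

\begin{proof}
Since the expected number of $j$-cuts is $1$, it suffices to show that $\Ex\sum\ext=1$ and $\Ex\sum\ext(\ext-1)=\rho_j\rho_{n-j-2}$.

Fix $C$, $D$, $a\notin C$ and $b\notin D$. Consider the event that $\psi(C)=D$ and $\psi(C+a)=D+b$. To test it, let the men of $C$ propose, and then let $a$ enter. The second phase ends with the first proposal to a woman outside $D$, whose list is never consulted. So this event depends only on the lists of $C+a$ and $D$. In the same way, the event that $\phi(D+b)=C+a$ and $\phi(D)=C$ is tested by letting the women outside $D$ propose, with $b$ entering last. It depends only on the lists of $B\setminus D$ and $A\setminus(C+a)$. The two events are therefore independent. By symmetry each has probability $1/Q$, where $Q=\binom nj(n-j)$. There are $Q^2$ choices of $(C,D,a,b)$, so $\Ex\sum\ext=1$.

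If $(C+a,D+b)$ and $(C+a',D+b')$ are different cuts, then $a\ne a'$ and $b\ne b'$, because either side of a cut determines the other. As above, the event
\[
\psi(C)=D,\qquad \psi(C+a)=D+b,\qquad \psi(C+a')=D+b'
\]
depends only on the lists of $C+a+a'$ and $D$. The equalities $\phi(D+b)=C+a$ and $\phi(D+b')=C+a'$ imply both $\phi(D)=C$ and $\phi(D+b+b')=C+a+a'$, since $\phi$ preserves inclusion and cardinality. So they can be tested by first letting the women outside $D+b+b'$ propose and then letting either $b$ or $b'$ enter. This uses only the lists of $B\setminus D$ and $A\setminus(C+a+a')$. The conditions on $\psi$ and on $\phi$ are again independent. By symmetry they have probabilities $\rho_j/Q'$ and $\rho_{n-j-2}/Q'$, where $Q'=Q(n-j-1)$. There are $Q'^2$ choices of $(C,D,a,a',b,b')$, and the lemma follows. \qed
\end{proof}

\begin{lemma}[$\star$]\label{lem:coalesce}
For every fixed $r\ge2$ we have $\rho_{n-r}\to0$.
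\end{lemma}

\noindent{\it Proof sketch.}
Take the woman-optimal stable matching of $G[C\cup B]$. Let each matched woman point to the best woman who would accept her partner. The pointers form a forest rooted at the $r$ unmatched women. A new man displaces men along a path of this forest, and the root of that path becomes matched. If the paths of $p$ and $q$ end in different roots, the last pointer on the path of $p$ leads to a root although it could have led to the start of the path of $q$. Resampling this pointer bounds the probability of this event by roughly the height of the forest divided by $n/\ln n$. A birthday argument shows that the height is $O(n^{2/3})$. \qed
\medskip

Fix $K\ge 1$. Call an instance \emph{$K$-regular} if there are edges $e_i=(a_i,b_i)$ and $e'_i=(a'_i,b'_i)$, for $1\le i\le K$, with the following properties for each $1\le j\le K$:
\begin{itemize}
\item $b_j$ is the first choice of $a_j$, a $j$-split exists, and every $j$-split has $M_1=\{e_1,\dots,e_j\}$;
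\item $a'_j$ is the first choice of $b'_j$, an $(n-j)$-split exists, and every $(n-j)$-split has $M_0=\{e'_1,\dots,e'_j\}$.
\end{itemize}

\begin{lemma}\label{lem:regular}
For every fixed $K$, the instance $G_n$ is w.h.p.\ $K$-regular.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:ext} and~\ref{lem:coalesce}, w.h.p.\ every $j$-cut with $j<K$ has exactly one extension. Starting from $(\emptyset,\emptyset)$ we obtain cuts $(\{a_1,\dots,a_j\},\{b_1,\dots,b_j\})$ for all $j\le K$. The number of $j$-cuts is thus w.h.p.\ positive. Its expectation is $1$, so w.h.p.\ it equals $1$.

In the $(K,n)$-market, the first and second choices of the men are w.h.p.\ $2K$ distinct women. By Lemma~\ref{lem:product} the same holds for $a_1,\dots,a_K$. Then $\psi(\{a_1,\dots,a_j\})$ consists of the first choices of these $j$ men, so $b_j$ is the first choice of $a_j$. Their second choices stay unmatched, so $\{e_1,\dots,e_j\}$ is the only stable matching of $G[\{a_1,\dots,a_j\}\cup B]$. The second property is the mirror image of the first. \qed
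\end{proof}

\begin{lemma}[$\star$]\label{lem:limit}
For every fixed $K$, the vector $(Y_{e_1},\dots,Y_{e_K},X_{e'_1},\dots,X_{e'_K})$, defined as $0$ when $G_n$ is not $K$-regular, converges in total variation to the uniform distribution on $[0,1]^{2K}$.
\end{lemma}

\noindent{\it Proof sketch.}
Since the $K$-cut is w.h.p.\ unique, planting one changes the distribution of the instance by $o(1)$. We plant it by moving one woman to the top of each of $K$ lists, and then resample the scores that these women give to the $K$ men. With probability close to $1$, the resampling changes none of the cuts of order close to $0$ or $n$. This shows both that the scores $Y_{e_i}$ are uniform and that they are independent of the scores $X_{e'_i}$. \qed

\begin{proof}[of Theorem~\ref{thm:least}]
Let $J\subseteq[0,L]$ and $\eta>0$. Choose $K>30L$ so large that Lemma~\ref{lem:typical}(b) applies with $\delta=1/2$ and that $\Pb(U_1+\dots+U_K\le L)\le\eta$. By~\eqref{eq:beta}, with probability at least $1-\eta-o(1)$ all splits with order in $[K,n-K]$ have more than $Ln/\ln n$ blocking edges. Splits of order $0$ or $n$ are stable and do not contribute to $\Sigma_n$.

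Let $1\le j\le K$. By Lemma~\ref{lem:regular}, w.h.p.\ $j$-splits exist and all of them have $Y(M_1)=Y_{e_1}+\dots+Y_{e_j}$. By Lemma~\ref{lem:product} and the mirror image of Lemma~\ref{lem:conc}(b), w.h.p.\ all of them have $X(M_0)=(1+o(1))n/\ln n$. By Lemma~\ref{lem:typical}(a), w.h.p.\ all of them therefore satisfy
\[
\tfrac{\ln n}{n}\,|\bp(M)|=Y_{e_1}+\dots+Y_{e_j}+o(1).
\]
For $(n-j)$-splits we get $X_{e'_1}+\dots+X_{e'_j}+o(1)$ in the same way. By Lemma~\ref{lem:limit}, these $2K$ sums converge jointly to the first $K$ partial sums of $(U_i)$ and of $(V_i)$. Almost surely, the limits are positive and avoid the boundary of $J$. Hence the two probabilities in the theorem differ by at most $3\eta+o(1)$, and $\eta$ was arbitrary.

The last assertion follows from $\min\mathcal R=\min(U_1,V_1)$ and monotonicity in $k$. \qed
\end{proof}

\section{The most unstable popular matchings}\label{sec:most}

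\begin{theorem}\label{thm:most}
Let $\kappa=\bigl(\frac{1-\ln2}{2\ln2}\bigr)^2=0.04899\ldots$ and fix $\varepsilon>0$. W.h.p.\ every popular matching of $G_n$ has at most $(\kappa+\varepsilon)n^2$ blocking edges, and for every $x\in[0,\kappa]$ some popular matching has between $(x-\varepsilon)n^2$ and $(x+\varepsilon)n^2$ blocking edges.
\end{theorem}

We need splits of approximately every order. We find them by eliminating rotations~\cite{IL86} and showing that each rotation changes the order only a little. Pittel~\cite{Pit92} used short rotations in a similar way for the ranks in stable matchings.

\begin{lemma}\label{lem:dense}
Let $L=\lceil3\sqrt{n\ln n}\,\rceil$. W.h.p.\ every interval of length $L$ in $[0,n]$ contains the order of a split of $G_n$.
\end{lemma}

\begin{proof}
Consider a split of $M$ of order less than $n$. For a man $a$, let $\nxt(a)$ be his favorite offer $(w,\ell)$ such that $w$ prefers $(a,\ell)$ to her current offer. It exists, since $(w,1)$ qualifies for every $w\in B_0$. It is worse for $a$ than his current offer, since there is no blocking triple. For a woman $v$, let $f(v)$ be the woman in $\nxt(M(v))$.

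The map $f$ has a cycle, possibly a loop. For every $v$ on the cycle, give the man $M(v)$ the offer $\nxt(M(v))$. The women on the cycle gain and the others are unaffected. The result is a split: if $w$ prefers $(a,\ell)$ to her new offer, she also preferred it to her old one, so $(w,\ell)$ is no better for $a$ than $\nxt(a)$, and hence no better than his new offer. Starting from order $0$ and repeating this step, we eventually reach order $n$.

Let $R$ be the set of men in $A_0$ whom no woman of $B_0$ prefers to her partner. In one step the order grows by the number of women of $M(R)$ on the cycle. It suffices to show that w.h.p., for every split, no cycle of $f$ contains more than $L$ such women.

Fix $(M_0,M_1)$. Condition on the lists of the women, which determine $R$, and on the lists of the men outside $R$. This decides whether $(M_0,M_1)$ is a split, and the lists of $R$ remain independent and uniform. Follow $f$ from a fixed woman, revealing these lists as they are needed. Suppose that we reach the $i$-th distinct woman of $M(R)$. With probability $i/n$, the first choice $w$ of her partner $a$ is one of these $i$ women. Then $\nxt(a)=(w,1)$, and the walk closes. So the walk meets more than $L$ women of $M(R)$ with probability at most $\prod_{i\le L}(1-i/n)\le n^{-4}$. A union bound over the $n$ starting points and, using~\eqref{eq:total}, over all splits completes the proof. \qed
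\end{proof}

\begin{proof}[of Theorem~\ref{thm:most}]
A $j$-split has at most $j(n-j)$ blocking edges. Together with Lemma~\ref{lem:typical}(c), this shows that w.h.p.\ $|\bp(M)|=\beta(j)+o(n^2)$ for all $j$ and all $j$-splits. By Lemmas~\ref{lem:split} and~\ref{lem:dense}, it remains to check that the continuous function $g(\theta)g(1-\theta)$ maps $[0,1]$ onto $[0,\kappa]$. The formula $g(\theta)=\int_0^1(1-\theta)^u\,du-(1-\theta)$ shows that $g$ is nonnegative and concave. Hence
\[
g(\theta)g(1-\theta)\le\Bigl(\frac{g(\theta)+g(1-\theta)}2\Bigr)^2\le g(1/2)^2=\kappa .
\]
The value $0$ is attained at $\theta=0$ and the value $\kappa$ at $\theta=1/2$. \qed
\end{proof}

\section{Counting and optimizing within a budget}\label{sec:count}

\begin{theorem}\label{thm:count}
The expected number of unstable popular matchings of $G_n$ is asymptotic to $\frac2\ee\,n\ln\ln n$. For fixed $0<\gamma<1$, the expected number of those with at most $n^{1+\gamma}$ blocking edges is asymptotic to $\frac2\ee\,n\ln\frac1{1-\gamma}$.
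\end{theorem}

By (F1), the expected number of all popular matchings is therefore asymptotic to $\ee^{-1}n\ln n$, just like that of the stable ones.

\begin{proof}
We first count splits of order $1\le j\le n/2$. Let $I=[\ln^2n,\,n/\ln n]$. By (F2), uniformly for $j\in I$,
\[
S_jS_{n-j}\sim\frac{n}{\ee\,j\ln(n/j)}.
\]
By (F2) and the bound $S_j\le2\ee^2$, the same expression is an upper bound up to a constant factor for all $1\le j\le n/2$. An antiderivative of $1/(j\ln(n/j))$ is $-\ln\ln(n/j)$. So the orders below $I$ contribute $o(n)$ splits in expectation, and those above $I$ contribute $O(n\ln\ln\ln n)$. The orders in $I$ contribute $(1+o(1))\frac n\ee\ln\ln n$, of which $(1+o(1))\frac n\ee\ln\frac1{1-\gamma}$ come from $j\le n^\gamma$.

By Lemma~\ref{lem:typical}(c) we may ignore splits of order at least $\ln^2 n$ that are not $\frac14$-typical. By~\eqref{eq:beta}, a $\frac14$-typical $j$-split has at most $n^{1+\gamma}$ blocking edges if $j\le n^\gamma$, and more than that if $j>30n^\gamma\ln n$. The orders in between contribute $o(n)$. Every unstable popular matching has a split of order strictly between $0$ and $n$. Adding the mirror images, we get both upper bounds.

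For the lower bounds we must take into account that a matching can have several splits. For $j\in I$, call a $j$-split of $M$ \emph{canonical} if $|\bp(M)|>j^2$ and every woman of $B_1$ is on a blocking edge. Such a split is determined by $M$, since $B_1$ is then the set of women on blocking edges. Moreover, more than $j$ men are on blocking edges, so $M$ cannot also have the mirror image of a canonical split. It remains to show that all but a vanishing fraction of the expected number of $j$-splits are canonical.

For large $n$, a $\frac14$-typical split of order $j\in I$ has $|\bp(M)|>j^2$ by~\eqref{eq:beta}, and has $X(M_0)\ge L:=n/(2\ln(n/j))$. Given the scores outside $A_0\times B_1$, a woman $b\in B_1$ is on no blocking edge with probability at most $\exp(-X(M_0)Y_{M(b)b})$. Apply Lemmas~\ref{lem:product} and~\ref{lem:moment} with $F(y)=\sum_i\ee^{-Ly_i}$. The conditional density of $\xi_i$ is at most $T/(1-\ee^{-T})\le1+T$. So the expected number of $j$-splits with $X(M_0)\ge L$ that have such a woman is at most
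\[
S_{n-j}\cdot\ee^2\frac{j}{n-j}\cdot\frac jL\;\Ex\,\frac{1+T}{T}=O\Bigl(\frac jL\Bigr)S_{n-j}.
\]
Since $S_j\ge1$ and $j/L\to0$ uniformly on $I$, this is $o(S_jS_{n-j})$. \qed
\end{proof}

We return to the problem of Schlotter and Cseh~\cite{SC22}.

\begin{center}
\fbox{\parbox{14.5cm}{
\textsc{Max-Utility Popular Matching with Instability Costs}:\\[2pt]
\begin{tabular}{p{1.8cm}p{12cm}}
Input: & Strict preferences on a graph, nonnegative integer edge utilities $\omega$ and edge costs $c$, and integers $t$ and $k$.\\
Question: & Does some popular matching $M$ satisfy $\omega(M)\ge t$ and $c(\bp(M))\le k$?
\end{tabular}}}
\end{center}

The problem remains NP-hard on complete bipartite graphs with $c\equiv1$ and $k=1$. Indeed, it is NP-hard to decide whether a bipartite instance with incomplete lists has a perfect popular matching with at most one blocking edge \cite[Section~3]{SC22}. Add the missing edges at the ends of the lists, give utility $1$ to the old edges and $0$ to the new ones, and put $t=n$. In a perfect matching of old edges, both endpoints of every new edge prefer their partners. Such edges do not block, and by the characterization in~\cite{HK13} they do not affect popularity.

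\begin{theorem}\label{thm:algo}
Let the preferences be those of $G_n$, and let $\omega$, $c$, $t$ and $k$ depend on them arbitrarily. Then \textsc{Max-Utility Popular Matching with Instability Costs} can be solved exactly in expected time $O(n^3\log n)$, counting arithmetic operations as single steps.
\end{theorem}

\begin{proof}
List the stable matchings of $G^*$. This takes time $O(n^2)$ plus $O(n)$ per matching~\cite{Gus87,GI89}. By Lemma~\ref{lem:split} we obtain all splits, and hence all popular matchings. Compute $\omega(M)$ and $c(\bp(M))$ for each of them in time $O(n^2)$. The bound follows from~\eqref{eq:total}. \qed
\end{proof}

\section{Conclusion}

We determined asymptotically what a budget of blocking edges buys among the popular matchings of a uniformly random complete instance. Table~\ref{tab} lists the regimes.

\begin{table}[h]
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l}
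\toprule
budget $k$ & unstable popular matchings within the budget & theorem\\
\midrule
$o(n/\ln n)$ & w.h.p.\ none & Thm.~\ref{thm:least}\\
$xn/\ln n$, \ $0<x\le1$ & some exist with probability $\to2x-x^2$ & Thm.~\ref{thm:least}\\
$n^{1+\gamma}$, \ $0<\gamma<1$ & $\sim\frac2\ee n\ln\frac1{1-\gamma}$ in expectation & Thm.~\ref{thm:count}\\
$xn^2$, \ $0<x<\kappa$ & w.h.p.\ some, but not all & Thm.~\ref{thm:most}\\
$xn^2$, \ $x>\kappa$ & w.h.p.\ all & Thm.~\ref{thm:most}\\
unbounded & $\sim\frac2\ee n\ln\ln n$ in expectation & Thm.~\ref{thm:count}\\
\bottomrule
\end{tabular}
\medskip
\caption{Results for $G_n$ with unit costs. Here $x$ and $\gamma$ are fixed, and $\kappa=\bigl(\frac{1-\ln2}{2\ln2}\bigr)^2$.}
\label{tab}
\end{table}

Our proofs rely on complete lists, for which all popular matchings are perfect. With short random lists, blocking edges can also buy size. How many of them does a popular matching then need in order to exceed the size of a stable matching by a given fraction?

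\appendix

\section{Appendix: Missing proofs}\label{sec:app}

\subsection{Missing proofs from Section~\ref{sec:estimates}}

\begin{proof}[of Lemma~\ref{lem:moment}]
There are $n!/r!$ matchings that cover the men. Fix one, and condition on the scores $x_i$ and $y_i$ given by the man and the woman of its $i$-th edge. It is then stable with probability
\[
\prod_i\Bigl((1-x_i)^r\prod_{l\ne i}(1-x_iy_l)\Bigr)\le\prod_i\ee^{-x_i(W-y_i)},\qquad\text{where } W=r+\sum_ly_l .
\]
We have $y_i/W\le1/2$, and $(1-z)^{-1}\le\ee^{2z}$ on $[0,1/2]$. So integrating over the $x_i$ gives at most
\begin{equation}\label{eq:xint}
\prod_i\frac1{W-y_i}\le\frac{\ee^2}{W^m}=\frac{\ee^2}{(m-1)!}\int_0^\infty t^{m-1}\ee^{-tW}\,dt .
\end{equation}
Multiply by $F(y)\,n!/r!$ and integrate over $y$. The result is
\[
\frac{\ee^2\,n!}{r!\,(m-1)!}\int_0^\infty\frac1t\,\ee^{-rt}(1-\ee^{-t})^m\;\Ex[F(\xi)\mid T=t]\,dt .
\]
The density of $T$ is $\frac{n!}{m!\,(r-1)!}\ee^{-rt}(1-\ee^{-t})^m$, so this is the claimed bound.

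The variable $T$ is distributed as $\sum_{i=r}^nE_i/i$, where the $E_i$ are independent exponential variables of mean $1$. Hence $nT$ dominates a Gamma variable of shape $m+1$. This gives $\Ex[1/T]\le n/m$ and, for $m\ge2$, also $\Ex[1/T^2]\le n^2/(m(m-1))$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:conc}]
Let $r=n-m$, $s=\ln(n/r)$ and $\Xi=\sum_i\xi_i$. We have
\[
ng(m/n)=m\mu(s)=r\,\frac{\ee^s-1-s}{s}\ge\frac{rs}2
\qquad\text{and}\qquad
rs\ge\frac{\min(m,r)}2 .
\]
The second inequality holds because $s\ge\ln2$ when $m\ge n/2$, and $s\ge m/n$ always. For $m\ge2$ and every measurable set $\mathcal Y\subseteq\mathbb R$, Lemma~\ref{lem:moment}, the bound on $\Ex[1/T^2]$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cs}
\Ex\,|\{N\text{ stable}:Y(N)\in\mathcal Y\}|\le\sqrt2\,\ee^{2+s}\sqrt{\Pb(\Xi\in\mathcal Y)} .
\end{equation}

(a) Below, $\alpha_1,\alpha_2>0$ depend only on $\delta$. The representation $T=\sum_{i=r}^nE_i/i$ gives $s\le\Ex T\le s+1/r$. For $|\lambda|\le r/2$ it also gives
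\[
\ln\Ex\,\ee^{\lambda(T-\Ex T)}\le\sum_{i=r}^n\frac{\lambda^2}{i^2}\le\frac{\lambda^2}{r}\,\Ex T .
\]
Taking $\lambda=\pm\eta r/2$ yields $\Pb(|T-\Ex T|\ge\eta\,\Ex T)\le2\ee^{-\eta^2rs/4}$ for $0<\eta\le1$. If $K_0$ is large, then so is $rs$, and $\Ex T/s$ is close to $1$. Hence $T/s$ lies between $(1+\delta/3)^{-1}$ and $1+\delta/3$, except with probability at most $2\ee^{-\alpha_1rs}$.

Since $\mu(t)$ decreases and $t\mu(t)$ increases, $\mu(T)/\mu(s)$ then lies between the same bounds. Given such a $T$, the variable $\Xi$ is a sum of independent variables in $[0,1]$ with mean $m\mu(T)\ge rs/4$. By Chernoff's bound it is within a factor $1\pm\delta/3$ of this mean, except with probability exponentially small in $rs$. Altogether,
\[
\Pb\bigl(|\Xi-m\mu(s)|>\delta m\mu(s)\bigr)\le4\ee^{-\alpha_2rs}.
\]
By~\eqref{eq:cs}, the expected number of deviant stable matchings is at most $3\ee^{2+s-\alpha_2rs/2}$. For large $K_0$ this is at most $\ee^{-\alpha_2rs/4}$, which proves (a).

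(b) Now $r$ is fixed, so $m\mu(s)\sim n/\ln n$. By Hoeffding's inequality, w.h.p.\ for all $a$ and $b$ the rank of $a$ in the list of $b$ differs from $mY_{ab}$ by at most $n^{2/3}$. Then $Y(N)$ differs by at most $n^{2/3}$ from the average rank that the matched women give their partners. So the lower bound on $Y(N)$ follows from (F3).

For the upper bound, note that $T\le(1-\delta/4)s$ only if fewer than $r$ of the $n$ exponential variables exceed $(1-\delta/4)s$. The expected number that do is at least $n^{\delta/4}$, so this has probability $\exp(-\Omega(n^{\delta/4}))$. Otherwise $\mu(T)\le(1+\delta/3)\mu(s)$, and then $\Xi>(1+\delta)m\mu(s)$ has probability $\exp(-\Omega(n/\ln n))$. Since $\ee^s\le n$, the upper bound follows from~\eqref{eq:cs}.

Finally, restricting one $x_i$ to $[\varepsilon,1]$ multiplies the bound~\eqref{eq:xint} by $\ee^{-\varepsilon(W-y_i)}\le\ee^{-\varepsilon Y(N)}$. So the expected number of stable matchings that have $Y(N)\ge n^{3/4}$ and contain an edge with $X_e\ge\varepsilon$ is at most $\ee^2n^2\exp(-\varepsilon n^{3/4})=o(1)$. \qed
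\end{proof}

\subsection{Missing proofs from Section~\ref{sec:least}}

\begin{proof}[of Lemma~\ref{lem:coalesce}]
Let $|C|=n-r$ and $p,q\notin C$. Stability refers to $G[C\cup B]$ unless stated otherwise.

\para{Pointers.}
Let $N$ be a matching of $G[C\cup B]$ that covers $C$. Call its $r$ unmatched women \emph{roots}. Put $y_w=Y_{N(w)w}$ if $w$ is matched and $y_w=1$ if $w$ is a root. Write $y(D)=\sum_{w\in D}y_w$ and $W=y(B)=r+Y(N)$. Say that $w$ \emph{accepts} a man $a\in A$ if $Y_{aw}<y_w$, and let $\nxt(a)$ be his favorite among the women who accept him. So $N$ is stable if and only if every $a\in C$ prefers $N(a)$ to $\nxt(a)$.

For a matched woman $v$ put $f(v)=\nxt(N(v))$. The \emph{trajectory} of a woman follows $f$ until it reaches a root or repeats a woman. Let $h$ be the largest number of distinct women on a trajectory.

A stable $N$ is the woman-optimal stable matching $N^*$ if and only if $f$ has no cycle. This is standard in the theory of rotations~\cite{GI89}, and we recall the argument. Moving the partner of each woman on a cycle to his next woman helps the women on the cycle and harms no woman. It keeps the matching stable, because a woman whom a man prefers to his new partner did not accept him before. Conversely, suppose that $a=N(v)\ne N^*(v)$, and let $w=f(v)$. The woman $N^*(a)$ accepts $a$ in $N$. So either $w=N^*(a)$, or $a$ prefers $w$ to $N^*(a)$, in which case $w$ prefers $N^*(w)$ to $a$. In both cases $N^*(w)\ne N(w)$. Thus $f$ maps the set of women whose partners in $N$ and $N^*$ differ into itself, and so it has a cycle.

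Let $N=N^*$, $u=\nxt(p)$ and $u'=\nxt(q)$. Match $p$ with $u$, and move the partner of each matched woman on the trajectory of $u$ to his next woman. For the reason just given, the result is stable in $G[(C+p)\cup B]$. So $\psi(C+p)$ consists of $\psi(C)$ and the root on the trajectory of $u$, and similarly for $q$. We must show that w.h.p.\ $u$ and $u'$ lead to the same root.

\para{The law of the pointers.}
Fix any $N$ that covers $C$, and condition on $y$. The scores on the edges at different men are independent. For $D\subseteq B$, let $Z_D$ be a sum of independent Bernoulli variables with means $y_w$ for $w\notin D$. For $a=N(v)$ and $w\ne v$, the probability that $\nxt(a)=w$ and $a$ prefers $v$ to $w$ is
\[
y_w\,\Ex\,\frac1{(Z_{\{v,w\}}+1)(Z_{\{v,w\}}+2)} .
\]
We can couple so that $Z_\emptyset-2\le Z_{\{v,w\}}\le Z_\emptyset$. So this expectation is between $1$ and $6$ times its value for $Z_\emptyset$. Hence, given $y$ and given that $N$ is stable, the pointers are independent and
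\begin{equation}\label{eq:pointer}
\Pb(f(v)=w)=\frac{y_w\theta_{vw}}{\sum_{w'\ne v}y_{w'}\theta_{vw'}}\quad(w\ne v),\qquad\text{where }1\le\theta_{vw}\le6 .
\end{equation}
The women $u$ and $u'$ are independent of each other and of $f$. Each of them equals $w$ with probability $y_w\,\Ex[1/(Z_{\{w\}}+1)]$. The second factor varies with $w$ by a factor of at most $2$, so this probability is at most $2y_w/W$.

\para{Trajectories are short.}
Suppose that $W\ge n^{3/4}$, and let $L=\lceil n^{2/3}\rceil$. The probability in~\eqref{eq:pointer} lies between $y_w/(6W)$ and $12y_w/W$. Call $w$ \emph{heavy} if $y_w\ge W/(24n)$. The other women have total weight at most $W/24$, so each pointer leads to a heavy woman with probability at least $1/2$.

Follow a trajectory. Until it ends, each step reveals a new independent pointer. The probability that it lasts $L$ steps and meets fewer than $L/4$ heavy women in them is $\ee^{-\Omega(L)}$. Once it has met $L/4$ heavy women, each further step returns to one of them with probability at least $(L/4-1)/(144n)$. So it contains more than $2L$ women with probability $\exp(-\Omega(n^{1/3}))$.

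Sum this over the $n$ starting points and over all $N$, using $S_{n-r}\le\ee^2n$. With probability $1-\exp(-\Omega(n^{1/3}))$, every stable matching with $W\ge n^{3/4}$ has $h\le2L$. Since always $h\le n$, the matching $N^*$ satisfies
\begin{equation}\label{eq:height}
\Ex\bigl[h\,\mathbf 1\{W\ge n^{3/4}\}\bigr]=O(n^{2/3}).
\end{equation}

\para{Resampling one pointer.}
Now condition on $y$ and on $N=N^*$. The pointers have the product law~\eqref{eq:pointer}, conditioned on having no cycle. For a matched woman $v$, let $D_v$ be the set of women whose trajectory contains $v$. This set is determined by the pointers other than $f(v)$. Given those pointers, $f(v)$ has the law~\eqref{eq:pointer} conditioned on $f(v)\notin D_v$. So it is a root with probability at most $6r/y(B\setminus D_v)$. Independently, $u'\notin D_v$ with probability at most $2y(B\setminus D_v)/W$. Therefore
\[
\Pb\bigl(u\in D_v,\ u'\notin D_v,\ f(v)\text{ is a root}\bigr)\le\frac{12r}W\,\Pb(u\in D_v).
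\]
If $u$ and $u'$ lead to different roots, then either $u$ is itself a root, or this event occurs for the last matched woman $v$ on the trajectory of $u$. The first case has probability at most $2r/W$. At most $h-1$ of the sets $D_v$ contain $u$. So the conditional probability of different roots is at most $12r\,\Ex[h\mid y,\,N=N^*]/W$. Averaging and using~\eqref{eq:height}, we obtain
\[
\rho_{n-r}\le\Pb\bigl(Y(N^*)<n^{3/4}\bigr)+O(n^{-1/12}).
\]
The first term tends to $0$ by Lemma~\ref{lem:conc}(b). \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:limit}]
We compare $G_n$ with a planted model, a device familiar from random constraint satisfaction~\cite{AC08}.

\para{Construction.}
Let $G$ be a copy of $G_n$. Choose a uniformly random $K$-set $D\subseteq B$, independently of $G$. Put $C=\phi(D)$, and choose a uniformly random bijection $\sigma\colon C\to D$. We call the edges $(a,\sigma(a))$ \emph{planted}.

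Obtain $G'$ from $G$ as follows. Each $a\in C$ moves $\sigma(a)$ to the top of his list, keeps the order of the other women, and reassigns his $n$ scores according to the new order. Obtain $G''$ from $G'$ by replacing the $Y$-scores of the planted edges with fresh independent uniform variables.

\para{The law of $G'$ and $G''$.}
The event $\phi(D)=C$ does not depend on the scores given by $C\cup D$. Hence, given $(C,D,\sigma)$, each of $G'$ and $G''$ is distributed as $G_n$ conditioned on the following event: $\phi(D)=C$, and $\sigma(a)$ is the first choice of $a$ for all $a\in C$. This event has probability $1/\bigl(\binom nKn^K\bigr)$. The triple $(C,D,\sigma)$ is uniform on its $\binom nK^2K!$ possible values. So, with respect to the law of $G_n$, both $G'$ and $G''$ have density
\[
\frac{n^K}{n(n-1)\cdots(n-K+1)}\;Z ,
\]
where $Z$ is the number of $K$-cuts whose men have distinct first choices. By Lemma~\ref{lem:regular} this density tends to $1$ in probability. Thus the laws of $G'$ and $G''$ are at total variation distance $o(1)$ from that of $G_n$. In particular, w.h.p.\ all three instances are $K$-regular, and in $G'$ and $G''$ the edges $e_1,\dots,e_K$ are the planted edges in some order.

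\para{The cuts do not change.}
Fix $\varepsilon>0$. For each $1\le j\le K$, choose a $j$-split of $G'$, and choose an $(n-j)$-split of $G$ by a rule that looks only at $G$. With probability at least $1-2K\varepsilon-o(1)$, the following three statements hold.
\begin{itemize}
\item[(i)] In each chosen split of $G$, every woman of $D$ lies in $B_1$ and gives her partner a score below~$\varepsilon$.
\item[(ii)] In each chosen split of $G'$, every woman of $B_0$ gives her partner a score below $\varepsilon$.
\item[(iii)] The old and the fresh $Y$-scores of all planted edges exceed $\varepsilon$.
\end{itemize}
For (i), Lemmas~\ref{lem:product} and~\ref{lem:conc}(b) give $Y(M_1)\le2n/\ln n$ w.h.p. So only $o(n)$ women lack the stated property, and $D$ is independent of $G$. Statement (ii) holds w.h.p.\ in $G_n$ by Lemma~\ref{lem:product} and the mirror image of Lemma~\ref{lem:conc}(b), and therefore also in $G'$. The $2K$ scores in (iii) are uniform, because $(C,D,\sigma)$ was chosen without looking at the scores given by $D$.

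Assume (i)--(iii). In a chosen split of $G$, no planted edge belongs to the matching. The woman of each planted edge is in $B_1$, and in all three instances she prefers her partner to the man of that edge. So planted edges do not block $M_1$, and they are absent from $G[A\cup B_0]$. No other comparison with a partner changes. Hence these splits are also splits of $G'$ and of $G''$.

In a chosen split of $G'$, every man of $A_1$ has his first choice, so $M_1$ stays stable in $G''$. By (ii) and (iii), a planted edge whose woman is in $B_0$ does not belong to the matching, and she prefers her partner both before and after the resampling. So $M_0$ stays stable too, and these splits are also splits of $G''$.

\para{Conclusion.}
With probability at least $1-2K\varepsilon-o(1)$, the instances $G'$ and $G''$ are therefore $K$-regular with the same sequences $(e_i)$ and $(e'_i)$. They always have the same $X$-scores. On this event the vector of $G''$ consists of the fresh variables, in an order determined by $G'$, followed by the vector $(X_{e'_i})_{i\le K}$ of $G'$. The fresh variables are uniform and independent of $G'$.

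Since $\varepsilon$ was arbitrary, the law of the vector for $G_n$ is within $o(1)$ in total variation of the product of the uniform law on $[0,1]^K$ with the law of $(X_{e'_i})_{i\le K}$. By mirror symmetry, the latter is also the law of $(Y_{e_i})_{i\le K}$, which we have just shown to be asymptotically uniform. \qed
\end{proof}

\end{document}
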